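# ASKING LAST: CAUSAL MASKING CAN COST HARD ATTENTION EXPONENTIAL DEPTH OR DOUBLY EXPONENTIAL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does a transformer lose by processing its context before it sees the question? We study keyword search: does some document contain all of $k$ keywords given at the end of the prompt? Three layers solve this task if the first is unmasked. We prove that, for every $\varepsilon>0$ and a suitable constant $k$, causal decoders with $o(\log L/\log\log L)$ layers and polylogarithmically many heads must generate $L^{1-\varepsilon}$ tokens on contexts of length $L$, even to reach average error $1/3$ on a planted distribution. The bound holds for unique hard attention of arbitrary width, precision and positional encoding. It also holds for pre-normalized softmax decoders with polylogarithmic width and weights that sample their tokens. A matching construction determines the exponent on this distribution. The same lower bound gives mixed-mask hard-attention transformers of size $\mathrm{poly}(n)$, without positional encodings, whose causal replacements with $d$ layers of $H$ heads satisfy $d(n+\log H)=\Omega(2^n)$. At subexponential depth, the known exponential succinctness gap between mixed and causal masks is therefore doubly exponential.

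## 1 INTRODUCTION

A causal transformer keeps its whole context, and a final question can attend to any part of it. The mask only prevents the context from being processed with the question in view. How much can this restriction cost?

For unique hard-attention transformers (UHATs) without positional encodings, it costs no expressive power (Yang et al., 2024). Anonymous (2027) shows that it can cost an exponential factor in size. That proof compiles the causal model into a recurrent one and counts states. It cannot give more than one exponential, because the recurrent costs of the two mask classes differ by one exponential. The same paper points out that the blindness of earlier positions to the query is not by itself a lower bound.

We turn that blindness into a lower bound. Suppose that the context is a list of documents, and the question is whether one of them mentions both *copper* and *Lisbon*. With one unmasked layer, every document learns the two words and checks itself. A causal model can retrieve an occurrence of either word, but each occurs many times. It can also prepare answers in advance, but there are many more pairs of words than positions. We show that, for shallow decoders, no combination of preparation and later reasoning does much better than inspecting the occurrences of one keyword in turn.

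**Table 1:** Search for $k$ keywords in $K$ documents, with the standard parameters of Section 2.2. The answer counts as one generated token. The quantity $\Gamma$ is defined in (1).

| Model | Layers | Generated tokens | Status |
|---|---|---|---|
| First layer unmasked | 3 | 1 | exact (Prop. 3.3) |
| Causal, query first or prompt repeated | 3 | 1 | exact (Prop. 3.3) |
| Causal and stable, query last | any, if $\Gamma=L^{o(1)}$ | $K^{1-1/k}L^{-o(1)}$ | necessary for error $1/3$ (Cor. 3.2) |
| Causal and hard, query last | 4 | $O(K^{1-1/k})$ | sufficient for error $1/3$ (Prop. 3.4) |
| Causal and hard, query last, $\log L\le H\le L$ heads | $\Theta(\log L/\log H)$ | 1 | necessary and sufficient (Prop. 3.4) |

### 1.1 Related work

Bergsträßer et al. (2026) study the succinctness of UHATs. Anonymous (2027, Corollary 4.5) gives mixed-mask sources of size $\mathrm{poly}(n)$ whose causal replacements have size $2^{\Omega(n)}$ at every depth. Our witness in Section 4 reuses that paper's addressed blocks and block comparison.

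Chen et al. (2024) give an unconditional separation of encoders from decoders, following a conditional one by Ewer et al. (2024). For each constant $d$, their task requires polynomial size of a $d$-layer decoder and is easy for an encoder of depth $O(\log d)$. One more decoder layer, or $d$ steps of chain of thought, removes that gap. Ours survives almost logarithmic depth and almost linear chain of thought together. For softmax attention the assumptions are incomparable: they bound precision, and we bound Lipschitz constants. Amiri et al. (2025) prove linear chain-of-thought bounds for hard attention on tasks such as parity, which remain hard with bidirectional input processing.

Query order is known to matter for recurrent models and linear attention (Arora et al., 2024; Kozachinskiy et al., 2026). Those arguments use a small summary of the prefix, which full attention need not have. Ok & Lee (2026) and Leviathan et al. (2025) report effects of prompt order and repetition in language models. Keyword search is also the set-disjointness problem of data structures, where polynomial tradeoffs are conjectured in general (Goldstein et al., 2017) and proved for reporting variants on pointer machines (Afshani & Nielsen, 2016).

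Our proof borrows three ideas. Rossman (2008) hides a planted pattern from a shallow circuit by showing that each gate responds to only part of it. Sensitivity bounds are classical for circuits (Boppana, 1997; Gopalan et al., 2016) and have been studied for transformers (Hahn, 2020; Hahn & Rofin, 2024); we prove the form that we need. Products of attention matrices are the attention rollout of Abnar & Zuidema (2020).

### 1.2 Summary of results

There are two main results.

- **Keyword search with the query last (Section 3).** Theorem 3.1 bounds the accuracy of every stable decoder in terms of its depth, heads, stability constant and output length. One unmasked layer can replace $L^{1-\varepsilon}$ generated tokens. On the planted distribution, the exponent is optimal for each fixed $k$.
- **Doubly exponential succinctness at subexponential depth (Section 4).** Theorem 4.1 gives a UHAT of size $\mathrm{poly}(n)$ with one unmasked retrieval. For fixed $\varepsilon\in(0,1)$, every equivalent causal UHAT with at most $2^{(1-\varepsilon)n}$ layers has size $2^{\Omega(2^{\varepsilon n})}$. Size $2^{O(2^n)}$ suffices with $n+5$ layers.

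We do not prove a doubly exponential size bound at unrestricted depth. The softmax results do not cover arbitrary polynomial weights or discontinuous position-wise maps.

## 2 MODELS AND TASK

Logarithms are base two, $[m]=\{1,\dots,m\}$, and $\mathrm{TV}$ is total variation distance. For $a,b>0$, put
$$\epsilon(a,b)=\frac{|a-b|}{\max\{a,b\}}\le|\ln a-\ln b|.$$

### 2.1 Stable decoders

Fix a finite alphabet $\Sigma$ and a maximum word length. A *decoder* with $d\ge1$ layers and $H\ge1$ heads assigns the following data to each word $u$.

- States $x_t^\ell$ for $0\le\ell\le d$, in metric spaces of diameter at most one. The state $x^0_t$ depends only on $(t,u_t)$.
- For each layer $\ell\ge1$, head $h$ and position $t$, positive weights $w^{\ell,h}_{tj}$ on a fixed nonempty set of positions $j\le t$. Their normalization is the probability vector $\alpha^{\ell,h}_t$.
- A next-token distribution $\pi(u)$.

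States and weights at $t$ depend only on $u_1\cdots u_t$. For words $u,u'$ of equal length, $\delta^\ell_t=\delta_t^\ell(u,u')$ is the distance between their states. Primes mark quantities computed on $u'$.

**Definition 2.1 (Stability).** For $\Lambda\ge1$, a decoder is *$\Lambda$-stable* if all such pairs satisfy
$$\epsilon\big(w^{\ell,h}_{tj},w'^{\,\ell,h}_{tj}\big)\le\Lambda\big(\delta_t^{\ell-1}+\delta_j^{\ell-1}\big),\tag{S1}$$
$$\delta^\ell_t\le\Lambda\Big(\delta_t^{\ell-1}+\sum_h\mathrm{TV}\big(\alpha^{\ell,h}_t,\alpha'^{\,\ell,h}_t\big)+\sum_{h,j}\alpha^{\ell,h}_{tj}\delta_j^{\ell-1}\Big),\tag{S2}$$
$$\mathrm{TV}\big(\pi(u),\pi(u')\big)\le\Lambda\,\delta^d_{|u|}.\tag{S3}$$

Two architectures satisfy this definition. In a *hard decoder*, each head selects one maximizer of an arbitrary score of $(t,j,x_t,x_j)$, using a fixed tie order. The new state is an arbitrary function of the current and selected states. The next token is drawn by any rule from the last state. This includes every causal UHAT.

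A *pre-normalized softmax decoder* of width $m$ uses $\mathsf N(x)=x/\sqrt{\|x\|^2/m+\varsigma}$ and
$$\ln w^h_{tj}=\langle W^Q_h\mathsf N(x_t),R_{tj}W^K_h\mathsf N(x_j)\rangle+b_{tj},\qquad \tilde x_t=x_t+\sum_{h,j}\alpha^h_{tj}W_h^V\mathsf N(x_j).$$
Its new state is $\tilde x_t+F(\mathsf N(\tilde x_t))$ for a two-layer ReLU network $F$ of width $O(m)$. It samples the next token from the softmax of $W^U\mathsf N(x^d_{|u|})$. Embeddings, positional biases $b_{tj}$ and orthogonal matrices $R_{tj}$ are arbitrary. Its *weights are bounded by* $\omega\ge2$ if all matrix entries and $1/\varsigma$ have magnitude at most $\omega$.

**Proposition 2.2.** *Every hard decoder is 2-stable. Every pre-normalized softmax decoder of width $m$ with weights bounded by $\omega$ is $(m\omega)^{O(1)}$-stable.*

### 2.2 Keyword search

A *collection* $D\in[V]^M$ has $K$ documents of $B$ slots each, where $M=KB$. A *query* is $q\in[V]^k$, with $2\le k\le B$. The answer is yes if a single document contains all of $q_1,\dots,q_k$.

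The prompt is $c(D)\langle q\rangle$. The *context* $c(D)$ has fixed length $L\ge M$, and each of its symbols depends on at most one slot. The query encoding has fixed length $Q\ge1$. Positions beyond $L$ form the *suffix*. The decoder generates $T\ge1$ tokens, from which its answer is read. A recognizer is the case $T=1$.

**Definition 2.3 (Planted distribution).** Choose independently and uniformly a collection $D$, a query $q$, and a tuple $(i_1,\dots,i_k)$ of distinct slots lying in one document. For $S\subseteq[k]$, obtain $D^S$ by writing $q_p$ into slot $i_p$ for each $p\in S$. The instance is $(D,q)$ or $(D^{[k]},q)$, each with probability one half.

The *standard parameters* fix $k\ge2$ and $\beta\in(0,1)$, use one token per keyword, and set
$$L=KB,\qquad Q=k,\qquad B=\Theta(L^\beta),\qquad V=\lceil B(10K)^{1/k}\rceil.$$

## 3 A NEARLY LINEAR GAP FROM ONE UNMASKED LAYER

All losses in the lower bound are powers of
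$$\Gamma=(2dkH\Lambda\log L)^d.\tag{1}$$

**Theorem 3.1 (Keyword search with the query last).** *There is an absolute constant $c_0$ such that every $\Lambda$-stable decoder with $d$ layers and $H$ heads that generates $T$ tokens has error at least*
$$\frac12-\frac12\left[K\Big(\frac BV\Big)^k+\Gamma^{c_0}\left(\frac{L}{KB^2}+\frac{(Q+T)V}{KB}\right)\right]$$
*on the planted distribution.*

The first term in brackets accounts for accidental matches. The second compares the number of context positions with the number of slot pairs sharing a document. The third compares the suffix length with $KB/V$, the expected number of occurrences of a keyword.

**Corollary 3.2.** *With the standard parameters, stable decoders with $\Gamma=L^{o(1)}$ and error at most $1/3$ require*
$$T\ge K^{1-1/k}L^{-o(1)}=L^{(1-\beta)(1-1/k)-o(1)}.$$

*Proof.* We have $K(B/V)^k\le1/10$ and $V/(KB)=O(K^{1/k-1})$. Hence
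$$\tfrac13-\tfrac1{10}\le\Gamma^{c_0}\big(B^{-1}+O((k+T)K^{1/k-1})\big),\tag{2}$$
and $\Gamma^{c_0}/B\to0$. □

The hypothesis holds when $d=o(\log L/\log\log L)$ and $H,\Lambda$ are polylogarithmic. It also holds for constant $d$ and $H,\Lambda=L^{o(1)}$. Small $\beta$ and large $k$ give $T\ge L^{1-\varepsilon}$. Two keywords already give $L^{1/2-\varepsilon}$.

### 3.1 Realization in three layers

**Proposition 3.3.** *With the standard parameters, a transformer with positional embeddings, width $O(\log L)$, $k$ heads, one unmasked layer and two causal layers solves every instance. It can use hard attention, or unnormalized residual states with softmax attention and weights $O(\log L)$. All three layers can be causal if the query comes first or the prompt is given twice.*

The first layer broadcasts the query, the second lets each document test it, and the third looks for a successful document.

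### 3.2 The causal lower bound

We couple the generations on $(D,q)$ and $(D^{[k]},q)$ so that they usually produce identical tokens. The argument has four steps, with complete proofs in Appendices A–D.

**Context states have low sensitivity.** On a random collection, the total response of a context state to resampling one slot at a time is $\sigma=\Gamma^{O(1)}$. We control the maximum over all positions, since the decoder chooses adaptively which positions to read.

**One planted keyword is hidden.** The suffix reads the context with total attention mass at most $d(Q+T)$. A planted keyword is one among about $M/V$ occurrences. Its expected effect on the generation is therefore at most $\Gamma^{O(1)}(Q+T)V/M$.

**No context state responds strongly to two planted keywords.** A state responds to about $\sigma^2$ slot pairs. The planted pair is uniform among about $KB^2$, and the context does not know the query. This is the step that an unmasked layer defeats.

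**Separate effects cannot combine.** When the previous step succeeds, a key that attracts much more attention after all $k$ plantings already does so after one of them. Induction over layers bounds the joint effect by the sum of the separate effects.

### 3.3 Tightness in output length and depth

**Proposition 3.4.** *With the standard parameters:*

1. *A four-layer hard decoder with $k$ heads and width $O(\log L)$ has error at most $1/3$ with $T=O(K^{1-1/k})$.*
2. *For $\log L\le H\le L$, the least depth at which a hard decoder with $H$ heads has error at most $1/3$ with $T=1$ is $\Theta(\log L/\log H)$.*

## 4 A DOUBLY EXPONENTIAL GAP BETWEEN MIXED AND CAUSAL MASKS

We now use the UHAT model of Anonymous (2027): exact rational arithmetic, no positional encodings, and masks $\mathsf{Past}$ and $\mathsf{All}$. A UHAT has $d$ layers of $H$ heads if its retrievals form $d$ successive groups, the largest of size $H$, with all retrievals in a group reading the same vectors. Its description size is at least $H$.

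**Theorem 4.1 (Depth–size cost of causal replacement).** *There are UHATs $U_n$ over four symbols, of size $\mathrm{poly}(n)$ and with mask sequence $\mathsf{Past}^{\,n+2}\to\mathsf{All}\to\mathsf{Past}^{\,5}$, with the following properties.*

1. *Every equivalent causal UHAT with $d$ layers of $H$ heads satisfies $d(n+\log H)=\Omega(2^n)$, whatever its width.*
2. *There is a length $L_n=2^{O(2^n)}$ such that any $\Lambda$-stable decoder that generates $T$ tokens and agrees with $U_n$ with probability at least $2/3$ on each word of that length satisfies*
$$d\big(n+\log(H\Lambda)\big)+\log T=\Omega(2^n).$$
3. *Some equivalent causal UHAT has $n+5$ layers and size $2^{O(2^n)}$.*

At polynomial depth, the optimal causal size thus lies between $2^{2^n/\mathrm{poly}(n)}$ and $2^{O(2^n)}$, once at least $n+5$ layers are allowed. With one retrieval per layer, the $n+8$ retrievals of $U_n$ become $\Omega(2^n/n)$.

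### 4.1 Compact realization

Let $N=2^n$, and let keywords be strings $x\in\{0,1\}^N$. Following Anonymous (2027), the *block* of $x$ lists the cells $a\,x[a]\,\#$ for all addresses $a\in\{0,1\}^n$ in increasing order. A document is a sequence of blocks followed by an extra $\#$. The query $(q_1,q_2)$ lists the cells $q_2[a]\,a\,q_1[a]\,\$$.

One unmasked retrieval brings both query bits to every cell with the same address. Causal retrievals then compare whole blocks and combine the results within each document. Appendix E gives the resulting $U_n$, which solves two-keyword search over $2^{2^n}$ keywords.

### 4.2 The lower bound

For $n\ge2$, apply Theorem 3.1 with
$$k=2,\qquad V=K=2^N,\qquad B=2^{N/4}.$$
Here $L=K(BN(n+2)+1)$ and $Q=N(n+3)$. Put $L_n=L+Q$. Error at most $1/3$ implies
$$\tfrac13-2^{-N/2}\le\Gamma^{c_0}\big(3N(n+3)+T\big)2^{-N/4}.$$
We may assume $d\le2^n$, since otherwise item 2 is immediate. As $\log L=O(N)$, we then have $\log\Gamma=O(d(n+\log(H\Lambda)))$. Taking logarithms proves item 2. Proposition 2.2 gives item 1 with $\Lambda=2$ and $T=1$.

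## 5 CONCLUSION

Access to the whole context does not compensate a shallow stable decoder for receiving the question last. For keyword search, the price is a nearly linear chain of thought. For hard attention without positional encodings, it can be exponential depth or doubly exponential size. Two questions remain: whether the doubly exponential size gap holds at every depth, and whether keyword search stays hard for narrow softmax decoders with logarithmic precision and unrestricted Lipschitz constants.

## AI USE STATEMENT

An AI system developed the results and wrote the text. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Theorem 3.1 is proved from first principles. The only imported result is the selection compiler stated in Appendix E.3.

## A CONVENTIONS AND A GUIDE TO THE PROOFS

This appendix verifies stability and introduces the distance used throughout. Appendix B bounds context sensitivity, Appendix C treats one planted keyword, and Appendix D completes Theorem 3.1. Appendix E contains the constructions.

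### A.1 Proof of Proposition 2.2

For a hard decoder, use the discrete metric. Replace an empty eligible set by $\{t\}$ and ignore the selected value. For a fixed head and position, only finitely many pairs (score, key position) occur. Rank them by the selection rule and give each pair the weight $4^{\text{rank}}$. The selected key then has normalized weight at least $3/4$.

Conditions (S1) and (S3) are immediate. If a new state differs on two words, then the old state differs, or some head selects different positions, or some head selects one position with different states. The corresponding terms of (S2) are at least $1$, $1/2$ and $3/4$. Thus $\Lambda=2$ suffices.

For a softmax decoder, use the metric $\min\{1,\|x-x'\|\}$. The map $\mathsf N$ is bounded by $\sqrt m$ and is $\sqrt\omega$-Lipschitz, so it is $(m\omega)^{O(1)}$-Lipschitz for this metric. Scores and output logits inherit such a bound, giving (S1) and (S3). For values of norm at most $\rho$,
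$$\Big\|\sum_j\alpha_jv_j-\sum_j\alpha'_jv'_j\Big\|\le\sum_j\alpha_j\|v_j-v_j'\|+2\rho\,\mathrm{TV}(\alpha,\alpha').$$
This and the Lipschitz bound for $F\circ\mathsf N$ give (S2) when $\delta_t^{\ell-1}<1$. Otherwise (S2) is trivial. □

### A.2 A dominating distance

For positive vectors $w,w'$, with sums $Z,Z'$ and normalizations $\alpha,\alpha'$, the weighted Jaccard distance is
$$\mathrm{Jac}(w,w')=\frac{\sum_j|w_j-w'_j|}{\sum_j\max\{w_j,w'_j\}}=1-\frac{\sum_j\min\{w_j,w'_j\}}{\sum_j\max\{w_j,w'_j\}}.$$
Both $Z$ and $Z'$ lie between the sum of minima and the sum of maxima. Therefore
$$\max\{\mathrm{TV}(\alpha,\alpha'),\epsilon(Z,Z')\}\le\mathrm{Jac}(w,w')\le\sum_j(\alpha_j+\alpha'_j)\,\epsilon(w_j,w'_j).\tag{3}$$

Put $A=\Lambda^2(H+1)^2$, and define the stochastic matrix
$$a^\ell_{tj}=\frac{1}{H+1}\Big(\mathbf 1[j=t]+\sum_h\alpha^{\ell,h}_{tj}\Big).$$
For words $u,u'$ of equal length, set $\Delta^0_t=\mathbf 1[u_t\ne u'_t]$ and
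$$\Delta^\ell_t=\min\Big\{1,\;A\sum_j(a^\ell_{tj}+a'^{\,\ell}_{tj})\Delta^{\ell-1}_j\Big\}.\tag{4}$$
This quantity is symmetric in the two words and depends only on their first $t$ symbols.

**Lemma A.1.** *The number $\Delta_t^\ell$ is at least $\delta_t^\ell$. For $\ell\ge1$, it is also at least $\Delta^{\ell-1}_t$ and at least $\mathrm{Jac}(w_t^{\ell,h},w_t'^{\,\ell,h})$ for every head $h$.*

*Proof.* Induct on $\ell$. Let
$$X=2\Delta^{\ell-1}_t+\sum_{h,j}(\alpha^{\ell,h}_{tj}+\alpha'^{\,\ell,h}_{tj})\Delta_j^{\ell-1},\tag{5}$$
so that $\Delta^\ell_t=\min\{1,\Lambda^2(H+1)X\}$. By (3) and (S1), each Jaccard distance is at most $\Lambda X$. Then (S2) gives $\delta_t^\ell\le\Lambda(1+H\Lambda)X$. Also $\Delta_t^{\ell-1}\le X$. All three quantities are at most one. □

## B SENSITIVITY OF THE CONTEXT

### B.1 One attention head

Write $z^i$ for $z\in\{0,1\}^M$ with bit $i$ flipped.

**Lemma B.1.** *Let $w(z)$ be a positive vector for each $z\in\{0,1\}^M$. Let $\sigma\ge1$, and let $r\ge1$ be an integer. Call $z$ good if $\sum_i\epsilon(w_j(z),w_j(z^i))\le\sigma$ for every $j$. If a uniform $z$ is good with probability at least $1-\eta$, then*
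$$\Pr\Big[\sum_i\mathrm{Jac}(w(z),w(z^i))>160r^2\sigma\Big]\le2^{-r}+3(M+1)\eta.$$

*Proof.* Write $\epsilon_j(z,y)=\epsilon(w_j(z),w_j(y))$, $Z(z)=\sum_jw_j(z)$ and $\lambda=1/(4r)$. For neighbors $z,y$, define the relative new mass, the flow, and the total outflow by
$$\nu(z,y)=\frac{\sum_j(w_j(y)-w_j(z))_+}{Z(z)},\qquad\phi(z,y)=\min\{\lambda,\nu(z,y)\},\qquad R(z)=\sum_i\phi(z,z^i).$$

*Step 1: a good point receives flow at most $2\sigma$.* Since $Z(y)\le(1+\nu(z,y))Z(z)$,
$$\phi(z,y)\le\frac{2\nu(z,y)}{1+\nu(z,y)}\le2\sum_j\frac{w_j(y)}{Z(y)}\,\epsilon_j(z,y).$$
Sum over the neighbors $z$ of a good point $y$.

*Step 2: large outflow persists.* Suppose that $z$ and all its neighbors are good, and that $R=R(z)\ge8\sigma$. We show that $z$ sends flow at least $4\sigma$ to neighbors $y$ with
$$R(y)\ge(1-2\lambda)R-11\sigma.\tag{6}$$

Scale all weights so that $Z(z)=1$. Put $\nu_i=\nu(z,z^i)$ and $\phi_i=\phi(z,z^i)$. Order the coordinates by increasing $\nu_i$, and let $I$ be the shortest initial segment carrying flow at least $8\sigma$. It carries at most $9\sigma$.

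For $p\notin I$, let $J_p=\{j:w_j(z^p)\ge2w_j(z)\}$, and let $\tilde\nu_p$ be the contribution of $J_p$ to $\nu_p$. Each other $j$ contributes at most $2w_j(z)\epsilon_j(z,z^p)$, so
$$\sum_{p\notin I}(\nu_p-\tilde\nu_p)\le2\sigma.$$

For positive $a,a',b,b'$ with $b\ge2a$, we have
$$(b'-a')_+\ge(b-a)\big(1-2\epsilon(a,a')-2\epsilon(b,b')\big).\tag{7}$$
This is trivial if $\epsilon(a,a')\ge1/2$. Otherwise use $a'\le a(1+2\epsilon(a,a'))$, $b'\ge b(1-\epsilon(b,b'))$, $a\le b-a$ and $b\le2(b-a)$.

For $i\in I$, let $\theta_{ip}$ be the average of $2\epsilon_j(z,z^i)+2\epsilon_j(z^p,z^{ip})$ over $j\in J_p$, weighted by $w_j(z^p)-w_j(z)$. Set it to zero if $J_p$ is empty. Goodness of $z$ and $z^p$ gives $\sum_i\theta_{ip}\le4\sigma$. The ordering gives $Z(z^i)\le1+\nu_i\le1+\nu_p$, so (7) yields
$$\nu(z^i,z^{ip})\ge(1-\theta_{ip})_+\frac{\tilde\nu_p}{1+\nu_p}.$$
Since $\min\{\lambda,\nu_p/(1+\nu_p)\}\ge(1-\lambda)\phi_p$, it follows that
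$$\phi(z^i,z^{ip})\ge(1-\lambda)\phi_p-(\nu_p-\tilde\nu_p)-\theta_{ip}\phi_p.$$
Sum over $p\notin I$. With $\Theta_i=\sum_{p\notin I}\theta_{ip}\phi_p$, we obtain
$$R(z^i)\ge(1-\lambda)R-11\sigma-\Theta_i.$$
Now $\sum_i\Theta_i\le4\sigma R$. At most $4\sigma/\lambda$ indices have $\Theta_i>\lambda R$, and they carry flow at most $4\sigma$. The other indices of $I$ carry at least $4\sigma$ and satisfy (6).

*Step 3: iteration.* Let $G(\rho)=\Pr[R(z)\ge\rho]$. Comparing outflow with inflow gives, for $\rho\ge8\sigma$,
$$G(\rho)\le(M+1)\eta+\tfrac12G\big((1-2\lambda)\rho-11\sigma\big).$$
Start at $\rho=38r\sigma$. As $(1-2\lambda)^r\ge1/2$, the threshold stays at least $8r\sigma$ for $r$ steps. Hence $G(38r\sigma)\le2^{-r}+2(M+1)\eta$.

Finally, separating increases from decreases gives
$$\mathrm{Jac}(w(z),w(z^i))\le\min\{1,\nu(z,z^i)\}+\sum_j\frac{w_j(z)}{Z(z)}\epsilon_j(z,z^i).$$
At a good point with $R(z)<38r\sigma$, these terms sum to at most $4rR(z)+\sigma\le160r^2\sigma$. □

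### B.2 All context states

Let $D^{i\leftarrow v}$ be $D$ with slot $i$ set to $v$. For a context position $t$, define
$$s_{t,i}(D)=\frac1V\sum_{v\in[V]}\Delta^d_t\big(c(D),c(D^{i\leftarrow v})\big),\qquad s(D)=\max_{t\le L}\sum_is_{t,i}(D).$$

**Proposition B.2.** *For uniform $D$, we have $\mathbb E\,s(D)^2\le\sigma^2$ for some $\sigma=\Gamma^{O(1)}$.*

*Proof.* Fix two collections, and let $z\in\{0,1\}^M$ choose between them at each slot. Set
$$r=\lceil d\log(8L^2H)+2\log L\rceil,\qquad\sigma_\ell=(322r^2A\Lambda)^\ell.$$
Let $\eta_\ell$ be the probability that $\sum_i\Delta^\ell_t(z,z^i)>\sigma_\ell$ for some $t\le L$. Each symbol depends on at most one slot, so $\eta_0=0$.

Outside the exceptional event for layer $\ell-1$, (S1) makes $z$ good for every head of layer $\ell$, with parameter $2\Lambda\sigma_{\ell-1}$. Also, (4) gives
$$\Delta^\ell_t(z,z^i)\le A\Big(2\sum_ja^\ell_{tj}(z)\Delta^{\ell-1}_j(z,z^i)+\mathrm{TV}\big(a^\ell_t(z),a^\ell_t(z^i)\big)\Big).$$
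Suppose in addition that the Jaccard bound of Lemma B.1 holds at all $LH$ pairs of a position and a head. Summing over $i$ and using (3) then gives at most $A(2+320r^2\Lambda)\sigma_{\ell-1}\le\sigma_\ell$. Since $M\le L$,
$$\eta_\ell\le\eta_{\ell-1}+LH(2^{-r}+6L\eta_{\ell-1}).$$
Thus $\eta_d\le(8L^2H)^d2^{-r}\le L^{-2}$. The sum over $i$ never exceeds $L$, so
$$\mathbb E_z\Big(\max_t\sum_i\Delta_t^d(z,z^i)\Big)^2\le\sigma_d^2+1.$$

Now draw the two collections independently and uniformly. The collection chosen by $z$ and the collection of unchosen keywords are independent and uniform. Conditioning on the former and applying Jensen's inequality proves the claim with $\sigma=2\sigma_d$. □

From here on, $\sigma$ denotes this value.

## C ONE PLANTED KEYWORD

### C.1 How the suffix reads the context

**Lemma C.1.** *To each context $c$ and suffix $y$ one can assign a nonnegative vector $\mu(cy)\in\mathbb R^L$ of total mass at most $d|y|$, nondecreasing as $y$ is extended, such that for all contexts $c,c'$,*
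$$\min\Big\{1,\sum_{t>L}\Delta^d_t(cy,c'y)\Big\}\le(5A)^{d+1}\sum_{j\le L}\big(\mu_j(cy)+\mu_j(c'y)\big)\Delta^d_j(c,c').$$

*Proof.* For $t>L$, define subprobability vectors on $[L]$ by $\rho^0_t=0$ and
$$\rho_t^\ell=\sum_{j\le L}a^\ell_{tj}e_j+\sum_{j>L}a^\ell_{tj}\rho_j^{\ell-1},$$
where $e_j$ is a unit vector. Put $\mu=\sum_{t>L}\sum_{\ell=1}^d\rho^\ell_t$. The mass bound is immediate, and causality gives monotonicity.

Let $f_j=\Delta_j^d(c,c')$, $b_t^\ell=\langle\rho^\ell_t,f\rangle$ and $E=\langle\mu+\mu',f\rangle$. We may assume $E\le(5A)^{-d-1}$. It suffices to prove
$$\Delta^\ell_t\le(5A)^\ell(b^\ell_t+b'^{\,\ell}_t)\qquad(t>L).$$
This holds at layer zero. If it holds at layer $\ell-1$, every suffix position has $\Delta_j^{\ell-1}\le(5A)^{-2}$. Equation (4) then gives $\Delta_t^\ell\le A(E+2(5A)^{-2})\le1/2$.

By Lemma A.1 and (3), the two normalizers of each head at $t$ are within a factor two. By (S1), so are the two weights of each suffix key. Hence $a^\ell_{tj}$ and $a'^{\,\ell}_{tj}$ are within a factor four for $j>L$, and
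$$\sum_{j>L}(a^\ell_{tj}+a'^{\,\ell}_{tj})(b_j^{\ell-1}+b'^{\,\ell-1}_j)\le5\sum_{j>L}\big(a^\ell_{tj}b^{\ell-1}_j+a'^{\,\ell}_{tj}b'^{\,\ell-1}_j\big).$$
Insert this in (4), and use $\Delta_j^{\ell-1}\le f_j$ for $j\le L$. □

### C.2 Coupling two generations

Consider two generations $Y,Y'\in\Sigma^T$. For a history $y$ of length less than $T$, let $\tau(y)$ be the total variation distance between their next-token distributions. Couple each step maximally for as long as the histories agree. Let $Y^-$ be the first $T-1$ tokens of $Y$, and let $W$ be the longest common prefix of $Y^-$ and $Y'$. Write $\preceq$ for the prefix order.

**Lemma C.2.** *Suppose that $\Psi$ is nondecreasing under extension and $\Psi(y)\ge\sum_{y'\preceq y}\tau(y')$. With $\widehat\Psi=\min\{1,\Psi\}$,*
$$\Pr[Y\ne Y']\le2\,\mathbb E\,\widehat\Psi(W),\qquad\mathbb E\,\widehat\Psi(Y^-)\le3\,\mathbb E\,\widehat\Psi(W).$$

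*Proof.* The first disagreement follows $y$ with probability $\Pr[y\preceq W]\tau(y)$. Therefore
$$\Pr[Y\ne Y',\ \Psi(W)<1]=\mathbb E\sum_{y\preceq W:\ \Psi(y)<1}\tau(y)\le\mathbb E\,\widehat\Psi(W).$$
Also $\Pr[\Psi(W)\ge1]\le\mathbb E\,\widehat\Psi(W)$. This proves the first bound. The second follows because $W=Y^-$ whenever $Y=Y'$. □

### C.3 The effect of one keyword

For a history $y$ and $p\in[k]$, write
$$u^0=c(D)\langle q\rangle y,\qquad u^p=c(D^{\{p\}})\langle q\rangle y,\qquad u^*=c(D^{[k]})\langle q\rangle y,$$
and define $\Psi_p(y)=\Lambda\sum_{t>L}\Delta^d_t(u^0,u^p)$. Let $Y$ be the generation on $(D,q)$.

**Proposition C.3.** *For each $p\in[k]$, we have $\mathbb E\,\widehat\Psi_p(Y^-)\le\Gamma^{O(1)}(Q+T)V/M$.*

*Proof.* Let $D'=D^{\{p\}}$, let $Y'$ be the generation on $(D',q)$, and put $f_j=\Delta^d_j(c(D),c(D'))$. By (S3) and Lemma A.1, $\Psi_p$ satisfies the hypothesis of Lemma C.2. The history $W$ is a prefix of both generations, so Lemma C.1 gives
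$$\mathbb E\,\widehat\Psi_p(Y^-)\le3\Lambda(5A)^{d+1}\Big(\mathbb E\big\langle\mu(c(D)\langle q\rangle Y),f\big\rangle+\mathbb E\big\langle\mu(c(D')\langle q\rangle Y'),f\big\rangle\Big).$$

For the first term, $i_p$ is uniform and independent of $(D,q,Y)$. Thus
$$\mathbb E[f_j\mid D,q,Y]=\frac1M\sum_i\Delta_j^d\big(c(D),c(D^{i\leftarrow q_p})\big)\le\frac VM\,s(D).$$
By Proposition B.2, this term is at most $d(Q+T)\sigma V/M$.

For the second term, $D'$, $i_p$, the overwritten keyword $D_{i_p}$ and the other query coordinates are independent and uniform, while $q_p=D'_{i_p}$. Fix $D'$ and the other query coordinates. Let $\bar\mu(v)$ be the mean of $\mu(c(D')\langle q\rangle Y')$ over the generation when $q_p=v$. By the symmetry of $\Delta$, the conditional expectation is
$$\frac1M\sum_{i,j}\bar\mu_j(D'_i)\,s_{j,i}(D')\le\frac1M\sum_{v,j}\bar\mu_j(v)\,s(D')\le d(Q+T)\frac VM\,s(D').$$
Averaging gives the same bound as for the first term. □

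## D SEVERAL PLANTED KEYWORDS

Set $\gamma=1/(8\Lambda)$ and $C=18\Lambda$. Let $\mathcal E$ be the event that, for every context position $j$ and layer $\ell$, some $p\in[k]$ satisfies
$$\delta_j^\ell\big(c(D^{\{p\}}),c(D^{[k]})\big)\le\gamma.$$

### D.1 Planted keywords do not meet in the context

**Lemma D.1.** $\Pr[\neg\mathcal E]\le k^4\sigma^2L/(\gamma^2KB^2)$.

*Proof.* For $p<p'$, let $S=\{p\}\cup\{p',\dots,k\}$. Fix $j\le L$. Let $\xi$ and $\xi'$ be the values of $\Delta^d_j$ between $c(D^S)$ and the contexts for $S\setminus\{p\}$ and $S\setminus\{p'\}$, respectively.

The collection $D^S$, the slot pair $(i_p,i_{p'})$ and the two overwritten keywords are independent and uniform. There are $KB(B-1)$ possible slot pairs, so
$$\mathbb E[\xi\xi']\le\frac{\mathbb E\big(\sum_is_{j,i}(D^S)\big)^2}{KB(B-1)}\le\frac{2\sigma^2}{KB^2}.$$
Apply Markov's inequality and a union bound over at most $Lk^2/2$ triples $(j,p,p')$. Except with the stated probability, every triple has $\min\{\xi,\xi'\}\le\gamma/k$.

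Fix $j$ and start from $S=[k]$. Remove whichever of the two smallest elements gives the smaller value of $\Delta_j^d$. The remaining set has the same form or is a singleton. After $k-1$ removals we reach some $\{p\}$. Lemma A.1 and the triangle inequality for $\delta_j^\ell$ give $\mathcal E$. □

### D.2 Combining the separate effects

For a fixed history $y$, abbreviate
$$\delta^\ell_t=\delta^\ell_t(u^0,u^*),\qquad\Delta^{\ell,p}_t=\Delta^\ell_t(u^0,u^p),\qquad\bar\Delta^\ell_t=\sum_p\Delta^{\ell,p}_t.$$

**Lemma D.2.** *If $\mathcal E$ holds and $\sum_p\Psi_p(y)\le\gamma C^{-d}$, then $\delta^\ell_t\le C^\ell\bar\Delta^\ell_t$ at every position and layer.*

*Proof.* Each context symbol depends on at most one slot, which proves the case $\ell=0$. Assume the claim at layer $\ell-1$. The hypothesis on $y$ then gives $\delta_j^{\ell-1}\le\gamma$ at every suffix position $j$.

Fix $t$. We may assume $C^\ell\bar\Delta^\ell_t<1$. Then $\delta^{\ell-1}_t\le\gamma$ and $\Delta^{\ell,p}_t\le\gamma$ for all $p$. In particular, $\delta^{\ell-1}_t(u^p,u^*)\le2\gamma$.

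Fix a head at $t$, with weights $w^0,w^p,w^*$ on the respective words. Scale them by a common factor so that $Z^0=1$. Lemma A.1 and (3) give $Z^p\le2$. There are two kinds of keys.

If $w^*_j\le2w^0_j$, then (S1) gives
$$|w^*_j-w^0_j|\le2\Lambda\alpha^0_j(\delta_t^{\ell-1}+\delta_j^{\ell-1}).$$

If $w^*_j>2w^0_j$, then (S1) forces $\delta_j^{\ell-1}>3\gamma$, so $j$ is a context position. By $\mathcal E$, choose $p$ with $\delta_j^{\ell-1}(u^p,u^*)\le\gamma$. The triangle inequality gives $\Delta^{\ell-1,p}_j>2\gamma$. Moreover, (S1) gives $\epsilon(w^p_j,w^*_j)\le3\Lambda\gamma<1/2$. Consequently
$$|w_j^*-w^0_j|\le w_j^*\le2w^p_j\le4\alpha^p_j\le16\Lambda\,\alpha^p_j\Delta^{\ell-1,p}_j.$$

Let $\bar X$ be the sum of (5) over the pairs $(u^0,u^p)$. No $\Delta_t^{\ell,p}$ is truncated, so $\bar\Delta_t^\ell=\Lambda^2(H+1)\bar X$. Summing over keys and using the induction hypothesis gives
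$$\mathrm{Jac}(w^0,w^*)\le\sum_j|w^*_j-w^0_j|\le18\Lambda C^{\ell-1}\bar X.$$
Finally, (3) and (S2) give
$$\delta_t^\ell\le\Lambda(1+18H\Lambda)C^{\ell-1}\bar X\le18C^{\ell-1}\bar\Delta^\ell_t\le C^\ell\bar\Delta_t^\ell.\qquad\square$$

### D.3 Proof of Theorem 3.1

Define $\Psi_*(y)=\Lambda\sum_{t>L}\delta^d_t(u^0,u^*)$. On $\mathcal E$, every history satisfies
$$\widehat\Psi_*(y)\le\frac{C^d}{\gamma}\sum_p\widehat\Psi_p(y).$$
Indeed, either Lemma D.2 applies or the right side exceeds one.

Given $D$, $q$ and the planted slots, couple $Y$ with the generation $Y^*$ on $(D^{[k]},q)$ as in Lemma C.2. Since $W\preceq Y^-$,
$$\Pr[Y\ne Y^*]\le\Pr[\neg\mathcal E]+\frac{2C^d}{\gamma}\sum_p\mathbb E\,\widehat\Psi_p(Y^-)\le\Gamma^{c_0}\Big(\frac{L}{KB^2}+\frac{(Q+T)V}{KB}\Big),$$
by Lemma D.1 and Proposition C.3.

The instance $(D^{[k]},q)$ always has answer yes. The instance $(D,q)$ has answer yes with probability at most $K(B/V)^k$, because $q$ is independent of $D$. If its answer is no and $Y=Y^*$, one of the two generations errs. Averaging their error probabilities proves the theorem. □

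## E CONSTRUCTIONS

### E.1 Proof of Proposition 3.3

Encode keywords, document indices and position roles by $\pm1$ vectors of length $O(\log L)$. A *lookup* for $g\in\{\pm1\}^b$ scores keys $\kappa_j\in\{\pm1\}^b$ by $\langle g,\kappa_j\rangle$, copies the winner, and tests it for equality with $g$. Causal layers here include the current position.

In layer 1, head $p$ fetches $q_p$ by its role. In layer 2, head $p$ at a context position looks up the pair consisting of that position's document index and $q_p$. Query positions carry a reserved document index. A context position raises a flag if all $k$ lookups succeed. Flags are raised only in matching documents, and the last position of each matching document raises one. Layer 3 looks up a raised flag.

If a copy of the query precedes the documents, layer 1 can be causal. For a repeated prompt, use the first query and the second context.

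For softmax, multiply the scores by $O(\log L)$ so that, when a match exists, the other keys have total weight at most $1/(4b)$. The averaged key $\bar\kappa$ satisfies $\|g-\bar\kappa\|_1=b-\langle g,\bar\kappa\rangle$. This is at most $1/2$ if a match exists and at least $2$ otherwise. ReLU ramps recover the exact test result and round the fetched query codes exactly. □

### E.2 Proof of Proposition 3.4

For item 1, split the documents into $G=\min\{K,\lceil2K^{1-1/k}\rceil\}$ groups of size at most $\lceil K/G\rceil$. The decoder emits $G$ blank tokens and then its answer. At the $g$th blank, layer 1 fetches the query. Layer 2 looks up an occurrence of $q_1$ in group $g$ and copies its document index. Layer 3 tests that document as above. Layer 4 looks for a successful test.

A yes answer is always correct, so the error on $(D,q)$ is at most $1/10$. On $(D^{[k]},q)$, an error requires another document in the planted group to contain $q_1$. This has probability at most $(\lceil K/G\rceil-1)B/V\le1/2$. The average error is at most $3/10$.

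For item 2, each layer can extend a known window of predecessors by a factor $H+1$. After $\lceil\log_{H+1}B\rceil$ layers, each document endpoint knows its document, and the last position knows the query. One more head selects a document containing the most query keywords, and a position-wise test decides the instance.

Conversely, (2) with $T=1$ forces $\Gamma\ge L^{\Omega(1)}$. Either $d>\log L$, or $d\le\log L\le H$ and $\log\Gamma=O(d\log H)$. Both cases give $d=\Omega(\log L/\log H)$. □

### E.3 The transformers of Theorem 4.1

We use the following compiler (Bergsträßer et al., 2026, Lemma 9; for tuples and retrieval counts, Anonymous, 2027, Appendix F.2). One retrieval and polynomially many position-wise operations can select the rightmost eligible key that satisfies a Boolean predicate and agrees with the query on designated Boolean coordinates. The operation returns a tuple of the key's coordinates, or a default if there is no such key. All defaults below are zero.

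1. Using $n+2$ predecessor retrievals, each position $t$ recovers symbols $t-n-2,\dots,t$. Its address $a_t$ is read from positions $t-n-1,\dots,t-2$, its payload $v_t$ from $t-1$, and its second payload $v'_t$ from $t-n-2$. Missing symbols and non-bits are read as zero. A *cell end* is a $\#$ preceded by a bit. A *document end* is a $\#$ preceded by $\#$.
2. One unmasked retrieval selects the rightmost position $j$ with symbol $\$$ and $a_j=a_t$, and returns $(g_1,g_2)=(v_j,v'_j)$. Put $f_p(t)=[v_t=g_p]$ for $p=1,2$.
3. For each $p$, select the rightmost earlier cell end $j$ with $a_j=0^n$ or $f_p(j)=0$. Set $m_p(t)=1$ if $t$ is a cell end, $a_t=1^n$, $a_j=0^n$ and $f_p(t)=f_p(j)=1$.
4. For each $p$, select the rightmost earlier position that is a document end or has $m_p=1$. Set $o_p(t)=1$ if $t$ is a document end and the selected position has $m_p=1$.
5. Accept if some earlier position has $o_1=o_2=1$.

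On an encoded instance, step 2 returns $(q_1[a_t],q_2[a_t])$ at every cell end. At a block endpoint, step 3 selects the block's first cell exactly when no interior cell mismatches. Thus $m_p$ marks the blocks equal to $q_p$, and $o_p$ marks the documents containing $q_p$. The resulting $U_n$ has the stated masks and polynomial size. Its behavior on other words plays no role in the lower bound.

For item 3 of the theorem, note that on every word the result of step 2 is a table $g:\{0,1\}^n\to\{0,1\}^2$ evaluated at $a_t$. There are $4^{2^n}$ tables. After step 1, run steps 3–5 in parallel for every table, using three causal layers. The last position determines the true table from its own window and one causal retrieval per address, also made in parallel. It returns the result for that table. This UHAT agrees with $U_n$ on every nonempty word, has $n+5$ layers, and has size $2^{O(2^n)}$. □
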